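# Mean squared error of principal subspaces of Gaussian data: monotonicity in every eigenvalue ratio and the exact minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvectors of a sample covariance matrix are unreliable when the population eigenvalues are almost duplicated. This effect is usually described by asymptotic formulas or by bounds that lose constant factors. We give an exact comparison for zero-mean Gaussian data with any dimension $D$ and sample size $N$. For every rank $k\le\min(N,D-1)$, the mean squared Frobenius error of the leading $k$-dimensional sample subspace is a non-increasing function of each ratio of adjacent population eigenvalues. The proof rests on a correlation inequality for the matrix Bingham distribution. When the $k$th ratio is fixed, the spiked covariance matrix is therefore the worst case, and a two-dimensional problem gives the sharp lower bound. We also identify the exact minimax risk among projection-valued estimators under lower bounds on the ratios, where the $k$th bound exceeds one. An example with $k=2$ shows that the monotonicity does not extend to the distributions of individual principal angles.

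**Keywords:** Covariance matrix, Principal subspace, Duplicated eigenvalues, Bingham distribution, Minimax risk

## I. INTRODUCTION

Principal component analysis and subspace methods in signal processing use the leading eigenvectors of a sample covariance matrix. Shrinkage estimators also keep these eigenvectors and change only the eigenvalues [1]. The accuracy of all these methods thus depends on the distance between sample and population subspaces.

This distance is well understood in two limits. Let $R_k$ be the expected sum of the squared sines of the angles between the leading $k$-dimensional sample and population subspaces, for $N$ Gaussian observations in $D$ dimensions. When the population eigenvalues $\lambda_1\ge\cdots\ge\lambda_D$ are fixed and $\lambda_k>\lambda_{k+1}$,

$$NR_k\to\sum_{i\le k<j}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}\qquad(N\to\infty)\tag{1}$$

holds [2, 3]. The other limit concerns the spiked covariance matrix

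$$\Lambda_\rho=\mathrm{diag}(\underbrace{\rho,\dots,\rho}_{k},1,\dots,1).$$

When $k$ and $\rho$ are fixed, $D/N\to\gamma\in(0,\infty)$ and $\rho>1+\sqrt\gamma$,

$$R_k\to k\,(1-\alpha(\rho)),\qquad \alpha(\rho)=\frac{1-\gamma/(\rho-1)^2}{1+\gamma/(\rho-1)}.\tag{2}$$

See [4], and [5] for repeated spikes. Both formulas improve as the eigenvalues separate, but neither applies to a general spectrum with a finite sample.

Shimomura and Ikeda [6] studied almost duplicated eigenvalues through a hierarchical model with uniformly distributed eigenvectors. In two dimensions, they found that the learning coefficient of an empirical Bayes estimator first rises and then falls as the eigenvalues separate. They also pointed out that the general case is obstructed by the normalizing constant of a matrix Bingham distribution. Their work raises two questions. Can separating eigenvalues harm the estimation of subspaces as well? What do the two tractable models, the spiked and the two-dimensional one, say about a general covariance matrix?

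The existing finite-sample theory does not answer these questions. The minimax risk is known up to constants for spiked models [7, 8]. For general spectra, there are upper bounds [9] and lower bounds [3] that match up to constants under further conditions. Such bounds do not order the errors of two nearby spectra or locate the worst spectrum in a class. Wahl [3] also asked whether the sample projection is exactly minimax among projections when the spectrum is given.

This paper shows that $R_k$ is non-increasing in every ratio $\lambda_j/\lambda_{j+1}$, for all $D$, $N$ and $k\le\min(N,D-1)$. The spiked and the two-dimensional models turn out to be the two extreme cases. This determines the exact minimax risk, among projection-valued estimators, over all covariance matrices with $\lambda_k/\lambda_{k+1}\ge\rho>1$. It also shows that (2) is the limiting minimax risk of this whole class.

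Our method avoids the normalizing constant. We realize the Bingham distribution by the eigenvectors of a matrix Brownian motion and condition on the path of the eigenvalues. This conditioning and the first-moment equation below are due to Bourgade and Yau [10], and related equations for products of overlaps appear in [11]. Those works use the equations to prove convergence to equilibrium in large dimension. The main step here is to show that the mixed second moments preserve a sign in every finite dimension.

## II. PRELIMINARIES

Let $X_1,\dots,X_N$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^D$, where $D\ge2$ and $\Sigma$ is positive definite. We write

$$S=\frac1N\sum_{n=1}^N X_nX_n^T=ULU^T,\qquad \Sigma=V\Lambda V^T.$$

Here $U=(u_1,\dots,u_D)$ and $V=(v_1,\dots,v_D)$ are orthogonal, and $L=\mathrm{diag}(\ell_1,\dots,\ell_D)$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_D)$ have non-increasing entries. We draw $U$ uniformly from the orthogonal matrices satisfying $S=ULU^T$. The sample and population projections are

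$$Q_k=\sum_{i\le k}u_iu_i^T,\qquad P_m=\sum_{j\le m}v_jv_j^T .$$

We assume $1\le k\le\min(N,D-1)$ and $1\le m\le D-1$ throughout. Then $\ell_k>\ell_{k+1}$ almost surely, so $Q_k$ is well defined. The case $D>N$ is allowed.

The error is measured by

$$R_{km}(\Lambda)=\min(k,m)-E[\mathrm{tr}\,Q_kP_m],\tag{3}$$

the expected sum of the squared sines of the principal angles between the two subspaces. By orthogonal invariance it does not depend on $V$, even when eigenvalues are duplicated. In particular,

$$R_k(\Lambda)=R_{kk}(\Lambda)=\tfrac12E\|Q_k-P_k\|_F^2 .$$

We compare spectra by writing

$$\Lambda\preceq\Lambda'\quad\text{if}\quad \frac{\lambda_j}{\lambda_{j+1}}\le\frac{\lambda'_j}{\lambda'_{j+1}}\quad\text{for all }j .$$

For $a,b\in\mathbb R^D$, the matrix Bingham distribution on the orthogonal group is

$$\mu_{a,b}(dW)\propto\exp\left[\mathrm{tr}\left(\mathrm{diag}(a)\,W^T\mathrm{diag}(b)\,W\right)\right]dW,\tag{4}$$

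where $dW$ is the Haar measure. Its expectation is denoted by $E_{a,b}$. With $b_j=-N/(2\lambda_j)$, which is non-increasing in $j$, it appears in two ways.

* **Sampling distribution.** If $\Sigma=\Lambda$, the conditional distribution of $U$ given $L$ is $\mu_{\ell,b}$. Indeed, under $\Sigma=I$ the matrix $U$ is Haar distributed and independent of $L$. The likelihood ratio of $\Lambda$ to $I$ is a function of $L$ times $\exp[\mathrm{tr}(LU^T\mathrm{diag}(b)U)]$.
* **Posterior distribution.** In the hierarchical model of [6], $\Lambda$ is fixed and $V$ is Haar distributed. By Bayes' formula, the posterior distribution of $W=V^TU$ is $\mu_{\ell,b}$.

## III. MAIN RESULTS

We first state the inequalities for the Bingham distribution and then apply them to the estimation error. The proofs are given in the Appendix.

**Proposition 1.** *Let $a,b,f,g\in\mathbb R^D$ have non-increasing entries, and put $F=W^T\mathrm{diag}(f)W$, $G=W^T\mathrm{diag}(g)W$ and $B=W^T\mathrm{diag}(b)W$. For all $i<j$, the following statements hold.*

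*(i) $E_{a,b}[F_{ii}]\ge E_{a,b}[F_{jj}]$.*

*(ii) $E_{a,b}[F_{ij}G_{ij}]\ge0$.*

*(iii) $E_{a,b}[F_{ii}-F_{jj}]=2(a_i-a_j)\,E_{a,b}[F_{ij}B_{ij}]$.*

The essential statement is (ii). Statement (i) is a step toward it, and its special case $f=b$ underlies the order-preservation theorem of Sheena and Takemura [12]. Statement (iii) is an integration by parts.

**Theorem 2.** *If $\Lambda\preceq\Lambda'$, then*

$$R_{km}(\Lambda')\le R_{km}(\Lambda)\tag{5}$$

*for all $k\le\min(N,D-1)$ and $m\le D-1$. The inequality is strict if $\lambda_m/\lambda_{m+1}<\lambda'_m/\lambda'_{m+1}$.*

To see the role of Proposition 1, put $h_j=\log(\lambda'_j/\lambda_j)$, which is non-increasing, and let $\Lambda(s)=\mathrm{diag}(\lambda_je^{sh_j})$. Let $f$ consist of $m$ ones followed by zeros, and let $F=U^T\mathrm{diag}(f)U$ and $H=U^T\mathrm{diag}(h)U$. We will show that

$$R_{km}(\Lambda)-R_{km}(\Lambda')=\int_0^1E_{\Lambda(s)}\Bigg[\sum_{i\le k<j}\frac{\ell_i+\ell_j}{\ell_i-\ell_j}F_{ij}H_{ij}\Bigg]ds .\tag{6}$$

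If only the $m$th ratio changes, each term is a non-negative multiple of a square. When another ratio changes, the terms can take either sign. Proposition 1(ii) shows that each has a non-negative mean given the sample eigenvalues.

Theorem 2 identifies the extreme spectra. Let $r_n(\rho)$ denote the error $R_1$ for $D=2$, $n$ observations and $\Lambda=\mathrm{diag}(\rho,1)$. In this case (4) is a von Mises distribution of the doubled angle, so that

$$r_n(\rho)=\frac12E\left[1-A\left(\frac{n(\ell_1-\ell_2)(\rho-1)}{4\rho}\right)\right],$$

where $A=I_1/I_0$ is the ratio of modified Bessel functions used in [6].

**Corollary 3.** *For every $\Lambda$ with $\lambda_k/\lambda_{k+1}=\rho$,*

$$r_{N-k+1}(\rho)\le R_k(\Lambda)\le R_k(\Lambda_\rho).\tag{7}$$

*The right-hand side is the maximum over such spectra and the left-hand side is the infimum.*

Hence any upper bound on $R_k$ for the spiked matrix holds unchanged for every spectrum with the same $k$th ratio, whatever its condition number.

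### A) Derivation of the minimax risk

For a spectrum $\Lambda^*$, let $\Theta(\Lambda^*)$ be the set of covariance matrices whose spectrum satisfies $\Lambda^*\preceq\Lambda$. For example,

$$\Theta(\Lambda_\rho)=\{\Sigma:\lambda_k/\lambda_{k+1}\ge\rho\}.$$

Other choices of $\Lambda^*$ give classes whose ratios are at least those of a polynomially or exponentially decaying sequence.

**Theorem 4.** *Suppose $\lambda^*_k>\lambda^*_{k+1}$. Then*

$$\inf_{\hat P}\ \sup_{\Sigma\in\Theta(\Lambda^*)}\tfrac12E\|\hat P-P_k\|_F^2=R_k(\Lambda^*),\tag{8}$$

*where $\hat P$ ranges over the estimators whose values are orthogonal projections of rank $k$. Among these estimators, $Q_k$ is admissible and is the only minimax one up to null sets. The same statements hold when $\Theta(\Lambda^*)$ is replaced by the set of matrices with spectrum exactly $\Lambda^*$.*

The upper bound in (8) is Theorem 2. The lower bound is the Bayes risk of the hierarchical model. Using the Haar prior in this way is standard; see [3, 13] for covariance models.

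Equation (8) reduces an optimization over all spectra in the class and all projection-valued estimators to one expectation under a known Wishart distribution. In high dimensions this expectation has an explicit limit.

**Corollary 5.** *Fix $k$ and $\rho>1$, and let $D,N\to\infty$ with $D/N\to\gamma\in(0,\infty)$. The minimax risk (8) over $\{\Sigma:\lambda_k/\lambda_{k+1}\ge\rho\}$ converges to*

$$k\min\left\{1,\ \frac{\gamma\rho}{(\rho-1)(\rho-1+\gamma)}\right\}.$$

Since (5) and (8) contain no constants that depend on the dimension, they also apply to functional data.

**Corollary 6.** *Let the observations be zero-mean Gaussian elements of an infinite-dimensional separable Hilbert space. Let all spectra be positive and summable, and let $k\le N$. Then inequality (5) holds. If $\lambda_k^*>\lambda^*_{k+1}$, identity (8) holds for both classes in Theorem 4, and $Q_k$ attains the infimum.*

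As a by-product, the minimaxity question in [3] has an affirmative answer for leading subspaces of rank $k\le N$.

### B) Limits of the monotonicity

One might expect every principal angle to become stochastically smaller when a ratio increases. This fails for subspaces of rank two, even for the ratio that separates the subspace from its complement.

**Proposition 7.** *Let $D=4$ and $k=2$, and let $\theta_{\min}$ be the smaller principal angle between the ranges of $Q_2$ and $P_2$. There exist $N$, $x>0$ and spectra $\Lambda\preceq\Lambda'$ with distinct eigenvalues, whose adjacent ratios differ only in $\lambda_2/\lambda_3$, such that*

$$\Pr\nolimits_{\Lambda'}(\theta_{\min}>x)>\Pr\nolimits_{\Lambda}(\theta_{\min}>x).$$

Thus Theorem 2 cannot be extended to all increasing functions of the principal angles, and for general rank no coupling reduces all the angles at once.

## IV. DISCUSSION

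For Gaussian data, bringing adjacent population eigenvalues closer in ratio, with the other ratios fixed, never reduces the mean squared error of a leading sample subspace. The two special models in [6] give the exact bounds (7) for the general case.

The result also helps to locate the source of non-monotonic risks in covariance estimation. Let $N\ge D$ and consider $\hat\Sigma=U\Lambda U^T$, whose only error lies in its eigenvectors. Summation by parts expresses its risk under Stein's loss as

$$E[\mathrm{tr}\,\Sigma^{-1}\hat\Sigma]-D=\sum_{k,m=1}^{D-1}(\lambda_k-\lambda_{k+1})\left(\lambda_{m+1}^{-1}-\lambda_m^{-1}\right)R_{km}(\Lambda).$$

Every factor $R_{km}$ is monotone by Theorem 2. Any increase of this risk as the eigenvalues separate is therefore caused by the weights, which vanish at duplication. The learning coefficient in [6] also contains the error of the estimated eigenvalues, which we have not analyzed.

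Our proof uses the Gaussian assumption and the linearity of (3) in $Q_k$. It does not decide whether the mean operator-norm error, or the whole distribution of the Frobenius error, is monotone for general $k$. The minimax statements concern projection-valued estimators only.

## APPENDIX

### A positivity lemma

**Lemma A.** *Let $x:[0,T]\to\mathbb R^n$ be continuously differentiable with $x(0)\ge0$, and suppose that, componentwise,*

$$x'(t)\ge J(t)x(t)+\int_0^tK(t,s)x(s)\,ds.$$

*Suppose also that $J$ and $K$ are bounded, $K$ has non-negative entries, and $J$ has non-negative off-diagonal entries. Then $x(t)\ge0$ on $[0,T]$.*

*Proof.* Choose $\kappa\ge0$ such that $J(t)+\kappa I$ has non-negative entries for all $t$. Put $\nu(t)=\max_{s\le t}\max_i\max(-x_i(s),0)$. The assumptions give $(e^{\kappa t}x_i)'\ge-Ce^{\kappa t}\nu(t)$ for a constant $C$. Integration yields $\nu(t)\le C\int_0^t\nu(s)\,ds$, and so $\nu=0$ by Gronwall's inequality. ∎

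### Proof of Proposition 1

Let $w_1,\dots,w_D$ be the columns of $W$. For $i\ne j$, let $\mathcal X_{ij}$ be the derivative at $\theta=0$ along the rotation

$$(w_i,w_j)\mapsto(w_i\cos\theta+w_j\sin\theta,\ -w_i\sin\theta+w_j\cos\theta).$$

Since $F_{pq}=w_p^T\mathrm{diag}(f)w_q$, we have, for $l\notin\{i,j\}$,

$$\begin{gathered}\mathcal X_{ij}F_{ii}=2F_{ij},\qquad \mathcal X_{ij}F_{jj}=-2F_{ij},\qquad \mathcal X_{ij}F_{ij}=F_{jj}-F_{ii},\\ \mathcal X_{ij}F_{il}=F_{jl},\qquad \mathcal X_{ij}F_{jl}=-F_{il}.\end{gathered}\tag{A.1}$$

Entries with neither index in $\{i,j\}$ do not change. The same rules hold for $G$ and $B$.

The exponent in (4) is $\Phi=\sum_pa_pB_{pp}$, and $\mathcal X_{ij}\Phi=2(a_i-a_j)B_{ij}$. Invariance of the Haar measure gives $\int\mathcal X_{ij}(F_{ij}e^\Phi)\,dW=0$, which is (iii).

The expectations in (i) and (ii) are continuous in $(a,b)$. It therefore suffices to prove these statements for strictly decreasing $b$ and almost every strictly decreasing $a$.

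*Step 1: Brownian representation.* Let $Z_t$ be a symmetric matrix such that $Z_{ij}$ $(i<j)$ and $Z_{ii}/\sqrt2$ are independent standard Brownian motions, and let $M_t=\mathrm{diag}(b)+Z_t$. We use [10, Theorem 2.3], with time rescaled. It states that $(M_t)$ has the same law as $(W_t\,\mathrm{diag}(y(t))\,W_t^T)$, where:

* the path $y$ is continuous and almost surely satisfies $y_1(t)>\cdots>y_D(t)$ for all $t$;
* conditionally on this path, the orthogonal matrix $W_t$ starts at $I$ and solves

$$dw_i=\sum_{j\ne i}\frac{w_j\,d\beta_{ij}}{y_i-y_j}-\frac12\sum_{j\ne i}\frac{w_i\,dt}{(y_i-y_j)^2},$$

with independent standard Brownian motions $\beta_{ij}=\beta_{ji}$ $(i<j)$.

By Itô's formula, the conditional generator is

$$\mathcal L_t=\frac12\sum_{p<q}c_{pq}(t)\,\mathcal X_{pq}^2,\qquad c_{pq}(t)=(y_p(t)-y_q(t))^{-2}.$$

The density of $M_{1/2}$ is proportional to $\exp[-\frac12\mathrm{tr}\,M^2+\mathrm{tr}(M\,\mathrm{diag}(b))]$. Hence $y(1/2)$ has a positive density on the set of strictly decreasing vectors. Given $y(1/2)=a$, the matrix $W_{1/2}$ has distribution $\mu_{a,b}$ up to the signs of its columns. These signs do not affect $F_{ii}$ or $F_{ij}G_{ij}$.

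It is thus enough to prove the two inequalities conditionally on the whole path $y$. We fix such a path on $[0,1/2]$ and write $E_y$ for the conditional expectation. The coefficients $c_{pq}$ are then continuous and bounded.

*Step 2: First moments.* Put $\phi_i(t)=E_y[F_{ii}(t)]$. By (A.1),

$$\mathcal L_tF_{ii}=\sum_{j\ne i}c_{ij}(F_{jj}-F_{ii}).\tag{A.2}$$

The differences $\delta_i=\phi_i-\phi_{i+1}$ therefore satisfy

$$\begin{aligned}\delta_i'={}&\sum_{q<i}\Big[\sum_{j\le q}(c_{ij}-c_{i+1,j})\Big]\delta_q+\sum_{q>i}\Big[\sum_{j>q}(c_{i+1,j}-c_{ij})\Big]\delta_q\\&-\Big[\sum_{j\le i}c_{i+1,j}+\sum_{j>i}c_{ij}\Big]\delta_i .\end{aligned}$$

For $j<i$, the point $y_j$ is closer to $y_i$ than to $y_{i+1}$, so $c_{ij}\ge c_{i+1,j}$. For $j>i+1$, the reverse inequality holds. All off-diagonal coefficients are thus non-negative. Since $\delta_i(0)=f_i-f_{i+1}\ge0$, Lemma A gives

$$E_y[F_{ii}(t)-F_{jj}(t)]\ge0\qquad(i<j).\tag{A.3}$$

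The same holds for $G$. This proves (i).

*Step 3: Second moments.* For $i\ne j$, put

$$\psi_{ij}(t)=E_y[F_{ij}G_{ij}],\qquad d_{ij}(t)=E_y[(F_{ii}-F_{jj})(G_{ii}-G_{jj})].$$

By (A.1), for $l\notin\{i,j\}$,

$$\begin{aligned}\tfrac12\mathcal X_{il}^2(F_{ij}G_{ij})&=F_{lj}G_{lj}-F_{ij}G_{ij},\\ \tfrac12\mathcal X_{ij}^2(F_{ij}G_{ij})&=(F_{ii}-F_{jj})(G_{ii}-G_{jj})-4F_{ij}G_{ij}.\end{aligned}$$

Consequently,

$$\psi_{ij}'=\sum_{l\ne i,j}\big[c_{il}(\psi_{lj}-\psi_{ij})+c_{jl}(\psi_{il}-\psi_{ij})\big]-4c_{ij}\psi_{ij}+c_{ij}d_{ij},\tag{A.4}$$

with $\psi_{ij}(0)=0$.

We close this system by expressing $d_{ij}(t)$ through the past values of $\psi$. Fix $t$ and $i<j$. Let $z(s)\in\mathbb R^D$, $0\le s\le t$, solve

$$z_p'(s)=-\sum_{q\ne p}c_{pq}(s)\,(z_q(s)-z_p(s)),\qquad z(t)=e_i-e_j,$$

where $e_i$ is the $i$th coordinate vector. The solution is bounded uniformly in $s$ and $t$. Put

$$\xi_s=\sum_pz_p(s)F_{pp}(s),\qquad \zeta_s=\sum_pz_p(s)G_{pp}(s).$$

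By (A.2) and the symmetry of $c_{pq}$, both are annihilated by $\partial_s+\mathcal L_s$, and so they are bounded martingales. Their initial values are deterministic. Thus (A.3) gives

$$\xi_0=E_y[\xi_t]\ge0,\qquad\zeta_0=E_y[\zeta_t]\ge0 .$$

For their product, we have

$$(\partial_s+\mathcal L_s)(\xi\zeta)=\sum_{p<q}c_{pq}(\mathcal X_{pq}\xi)(\mathcal X_{pq}\zeta)=4\sum_{p<q}c_{pq}(z_p-z_q)^2F_{pq}G_{pq}.$$

Since $d_{ij}(t)=E_y[\xi_t\zeta_t]$, it follows that

$$d_{ij}(t)=\xi_0\zeta_0+4\int_0^t\sum_{p<q}c_{pq}(s)\,(z_p(s)-z_q(s))^2\,\psi_{pq}(s)\,ds .\tag{A.5}$$

Substitute (A.5) into (A.4) and drop the non-negative term $c_{ij}\xi_0\zeta_0$. The resulting inequality for $(\psi_{ij})_{i<j}$ satisfies the assumptions of Lemma A. Hence $\psi_{ij}(1/2)\ge0$, which proves (ii). ∎

We record one consequence. Let $f$ consist of $m$ ones followed by zeros, where $1\le m\le D-1$, and let $g$ be non-increasing. Then $g-(g_m-g_{m+1})f$ is also non-increasing, so (ii) gives

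$$E_{a,b}[F_{ij}G_{ij}]\ge(g_m-g_{m+1})\,E_{a,b}[F_{ij}^2]\qquad(i<j).\tag{A.6}$$

Here $E_{a,b}[F_{ij}^2]>0$, because $F_{ij}$ is continuous and not identically zero, and (4) has a positive density.

### Proof of Theorem 2

Take $V=I$. Let $S(0)$ be a sample covariance matrix from $\Lambda$, and put

$$S(s)=e^{s\,\mathrm{diag}(h)/2}\,S(0)\,e^{s\,\mathrm{diag}(h)/2},\qquad0\le s\le1 .$$

This is a sample covariance matrix from $\Lambda(s)$, whose diagonal entries are non-increasing. Let $\Gamma(s)=\log(\ell_k(s)/\ell_{k+1}(s))$. We first show that

$$\Pr\left(\Gamma(s)>0\text{ for all }s\in[0,1]\right)=1,\qquad\sup_sE[1/\Gamma(s)]<\infty .\tag{A.7}$$

If $k=N$, then $\Gamma\equiv\infty$ almost surely and (A.7) is clear. Suppose $k<\min(N,D)$. The density of the data under $\Lambda(s)$ is at most a constant times the density under $\lambda_1(s)I$, uniformly in $s$. Moreover, $\Gamma$ is invariant under rescaling of the data. Under $\Sigma=I$, the ordered positive eigenvalues of $NS$ have density proportional to

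$$\prod_ix_i^{(|N-D|-1)/2}e^{-x_i/2}\prod_{i<j}(x_i-x_j).$$

Substitute $x_k=x_{k+1}e^{\Gamma}$. For $\Gamma\le1$, the factor $x_k-x_{k+1}$ shows that the transformed density is at most $\Gamma$ times an integrable function of the other variables. Therefore

$$\sup_s\Pr(\Gamma(s)\le\varepsilon)\le C\varepsilon^2\qquad(0<\varepsilon\le1),\tag{A.8}$$

which gives the second part of (A.7).

By the min-max principle, $\Gamma(s)$ is Lipschitz in $s$ with constant $2\|h\|_\infty$. If it vanishes somewhere, then for every $n$ we have $\Gamma(p/n)\le2\|h\|_\infty/n$ for some $p\in\{0,\dots,n\}$. By (A.8), this event has probability $O(1/n)$. Letting $n\to\infty$ gives the first part of (A.7).

It follows that $Q_k(s)$ is almost surely continuously differentiable on $[0,1]$, with

$$Q_k'=\sum_{i\le k<j}\frac{u_i^TS'u_j}{\ell_i-\ell_j}\left(u_iu_j^T+u_ju_i^T\right).$$

Since $S'=(\mathrm{diag}(h)S+S\,\mathrm{diag}(h))/2$, we have $u_i^TS'u_j=(\ell_i+\ell_j)H_{ij}/2$. Hence

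$$\frac{d}{ds}\mathrm{tr}\,Q_kP_m=\sum_{i\le k<j}\frac{\ell_i+\ell_j}{\ell_i-\ell_j}F_{ij}H_{ij}.$$

The entries of $F$ and $H$ are bounded, and each fraction is at most $\coth(\Gamma/2)\le1+2/\Gamma$. By (A.7), Fubini's theorem applies and yields (6).

For each $s$, the conditional distribution of $U$ given $L$ is $\mu_{\ell,b}$ with $b_j=-N/(2\lambda_j(s))$. The vectors $\ell,b,f,h$ are all non-increasing. Proposition 1(ii) shows that every term in (6) has a non-negative conditional mean. If $h_m>h_{m+1}$, this mean is positive by (A.6). ∎

### Proof of Corollary 3

The upper bound follows from $\Lambda_\rho\preceq\Lambda$ and is attained at $\Lambda_\rho$.

For the lower bound, multiply $\lambda_1,\dots,\lambda_{k-1}$ by $\tau\ge1$ and $\lambda_{k+2},\dots,\lambda_D$ by $\varepsilon\in(0,1]$. This keeps the $k$th ratio and, by Theorem 2, does not increase $R_k$. It suffices to show that the resulting error tends to $r_{N-k+1}(\rho)$ as $\varepsilon\to0$ and then $\tau\to\infty$. We realize these changes by rescaling the coordinates of one sample with $V=I$.

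As $\varepsilon\to0$, the sample covariance matrix converges to that of the first $k+1$ coordinates, padded with zeros. Its $k$th and $(k+1)$th eigenvalues are almost surely distinct, so $Q_k$ converges. By bounded convergence we may assume $D=k+1$. This finishes the case $k=1$.

For $k\ge2$, split the unscaled matrix $N^{-1/2}(X_1,\dots,X_N)$ into its first $k-1$ rows $Y_1$ and its last two rows $Y_2$. Let $S_\tau$ be the sample covariance matrix after $Y_1$ is multiplied by $\sqrt\tau$. The diagonal blocks of $(I+S_\tau)^{-1}$ are

$$\left[I+\tau Y_1(I+Y_2^TY_2)^{-1}Y_1^T\right]^{-1}\quad\text{and}\quad\left[I+Y_2(I+\tau Y_1^TY_1)^{-1}Y_2^T\right]^{-1}.$$

The first tends to zero because $Y_1$ has full row rank. The off-diagonal blocks then tend to zero because $(I+S_\tau)^{-1}$ is positive definite with norm at most one. The second block tends to $(I+\tilde S)^{-1}$, where $\tilde S=Y_2\Pi Y_2^T$ and $\Pi$ is the projection onto the kernel of $Y_1$.

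The projection $\Pi$ has rank $N-k+1$ and is independent of $Y_2$. Thus $N\tilde S$ is a Wishart matrix with $N-k+1$ degrees of freedom and scale $\mathrm{diag}(\lambda_k,\lambda_{k+1})$. Its two eigenvalues are almost surely distinct.

Since $Q_k$ is the spectral projection for the $k$ smallest eigenvalues of $(I+S_\tau)^{-1}$, it converges to $I_{k-1}\oplus\tilde Q_1$, where $\tilde Q_1$ is the leading eigenprojection of $\tilde S$. Bounded convergence completes the proof. ∎

### Proof of Theorem 4

By Theorem 2, the maximal risk of $Q_k$ over either class is $R_k(\Lambda^*)$.

For the lower bound, let $\Sigma=V\Lambda^*V^T$ with $V$ Haar distributed. Let $f$ consist of $k$ ones followed by zeros. Then $P_k=UFU^T$, where $F=W^T\mathrm{diag}(f)W$ and $W=V^TU$ has posterior distribution $\mu_{\ell,b}$. This distribution is invariant under sign changes of the columns of $W$, so

$$E[P_k\mid X_1,\dots,X_N]=U\,\mathrm{diag}(\phi_1,\dots,\phi_D)\,U^T,\qquad\phi_i=E_{\ell,b}[F_{ii}].$$

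Proposition 1(i) gives $\phi_1\ge\cdots\ge\phi_D\ge0$. Proposition 1(iii) and (A.6) give, almost surely,

$$\phi_k-\phi_{k+1}\ge2(\ell_k-\ell_{k+1})(b_k-b_{k+1})\,E_{\ell,b}[F_{k,k+1}^2]>0 .$$

For an estimator $\hat P$, put $x_i=u_i^T\hat Pu_i$. Then $0\le x_i\le1$ and $\sum_ix_i\le k$. The loss equals $k-\mathrm{tr}\,\hat PP_k$, and its posterior mean satisfies

$$k-\sum_i\phi_ix_i\ \ge\ k-\sum_{i\le k}\phi_i .\tag{A.9}$$

Equality holds exactly when $x_1=\cdots=x_k=1$, that is, when $\hat P=Q_k$.

Thus the Bayes risk of every $\hat P$ is at least that of $Q_k$, which is $R_k(\Lambda^*)$. This proves (8) for both classes. A minimax estimator must attain equality in (A.9) almost surely. The marginal density of the data is positive, so such an estimator equals $Q_k$ almost everywhere. Finally, an estimator whose risk nowhere exceeds that of $Q_k$ is minimax and hence equals $Q_k$ almost everywhere. This proves admissibility. ∎

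### Proof of Corollary 5

By Theorem 4, the minimax risk is $R_k(\Lambda_\rho)$. For $\rho>1+\sqrt\gamma$, the claim follows from (2) and

$$1-\alpha(\rho)=\frac{\gamma\rho}{(\rho-1)(\rho-1+\gamma)} .$$

For $1<\rho\le1+\sqrt\gamma$, this fraction is at least one. Theorem 2 gives $k\ge R_k(\Lambda_\rho)\ge R_k(\Lambda_{\rho'})$ for every $\rho'>1+\sqrt\gamma$. Apply (2) to $\rho'$ and let $\rho'\downarrow1+\sqrt\gamma$, so that $\alpha(\rho')\to0$. The limit is therefore $k$. ∎

### Proof of Corollary 6

Work in the population eigenbasis, and let $\Pi_D$ be the projection onto the first $D$ coordinates. Then $\Pi_DS\Pi_D\to S$ in operator norm almost surely.

The $N\times N$ Gram matrix of the observations has a density, since the contribution of the first $N$ coordinates has one and is independent of the rest. Hence $S$ almost surely has $N$ distinct positive eigenvalues, and the rank-$k$ sample projections converge. By bounded convergence,

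$$R_{km}(\mathrm{diag}(\lambda_1,\dots,\lambda_D))\to R_{km}(\Lambda)\qquad(D\to\infty).\tag{A.10}$$

This proves (5), and with it the upper bound in (8) for $Q_k$.

For the lower bound, fix $D>k$ and rotate only the first $D$ eigenvectors of $\Lambda^*$ by a Haar matrix. The remaining coordinates are independent of this matrix and of the first $D$ coordinates, so they do not change the posterior. The range of $P_k$ lies in that of $\Pi_D$.

Let $u_1,\dots,u_D$ be the sample eigenvectors of the first $D$ coordinates. The numbers $x_i=\langle u_i,\hat Pu_i\rangle$ still lie in $[0,1]$ and have sum at most $k$, so (A.9) applies. The Bayes risk of $\hat P$ is thus at least $R_k(\mathrm{diag}(\lambda_1^*,\dots,\lambda_D^*))$. Letting $D\to\infty$ and using (A.10) completes the proof. ∎

### Proof of Proposition 7

Take $V=I$ and $\Lambda=\mathrm{diag}(\rho\eta^{-2},\rho,1,\eta^2)$ with $\rho>1$ and $0<\eta<1$. The adjacent ratios are $\eta^{-2},\rho,\eta^{-2}$. The sines of the principal angles are the singular values of the block $(U_{ji})_{i\le2<j}$.

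Choose the signs of the eigenvectors so that $U_{ii}\ge0$. By [2], $\sqrt N$ times this block converges in distribution, as $N\to\infty$, to the matrix with entries $\sigma_{ij}Z_{ij}$. Here the $Z_{ij}$ are independent standard normal variables and $\sigma_{ij}=\sqrt{\lambda_i\lambda_j}/(\lambda_i-\lambda_j)$. As $\eta\to0$,

$$\sigma_{23}=\frac{\sqrt\rho}{\rho-1},\qquad\sigma_{13}\sim\sigma_{24}\sim\frac{\eta}{\sqrt\rho},\qquad\sigma_{14}\sim\frac{\eta^2}{\sqrt\rho}.$$

The larger singular value of the limiting matrix tends to $\sigma_{23}|Z_{23}|$. The smaller one is the absolute value of the determinant divided by the larger one. After multiplication by $\eta^{-2}$, it therefore tends almost surely to

$$\chi_\rho=\frac1{\sqrt\rho}\left|Z_{14}-\left(1-\frac1\rho\right)\frac{Z_{13}Z_{24}}{Z_{23}}\right| .$$

These limiting distributions have no atoms, so for every $t>0$,

$$\lim_{\eta\to0}\lim_{N\to\infty}\Pr\left(\sin\theta_{\min}>t\eta^2/\sqrt N\right)=\Pr(\chi_\rho>t).\tag{A.11}$$

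The variable $\chi_2$ has infinite mean, whereas $|Z_{14}|$ has finite mean. Hence $\Pr(\chi_2>t)>\Pr(|Z_{14}|>t)$ for some $t>0$. Since $\chi_\rho\to|Z_{14}|$ as $\rho\downarrow1$, there is a $\rho\in(1,2)$ with $\Pr(\chi_2>t)>\Pr(\chi_\rho>t)$.

Let $\Lambda$ and $\Lambda'$ have middle ratios $\rho$ and $2$, respectively, and the same $\eta$. By (A.11), the claim holds for sufficiently small $\eta$ and then sufficiently large $N$, with $x=\arcsin(t\eta^2/\sqrt N)$. ∎
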